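# Asymmetry, Not Sharpness: A Tight Generalization Bound for Convex Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Huang and Yuan (2019) observed that valleys of the training loss are often asymmetric. Assuming that the test loss is a random shift of the training loss, they showed that solutions away from the steep side generalize better. We give a theory of this effect that needs no shift assumption. It covers every nonnegative convex per-example loss on a $d$-dimensional convex body, with no Lipschitz, smoothness or curvature condition. The test loss of each example is capped at one.

With high probability over $n$ examples, every point of the valley has test loss at most a baseline of minimax-optimal order plus $64\,d\log(c)/n$. Here $c$ is the asymmetry ratio of the valley seen from that point. The width and volume of the valley do not enter. For $d\ge3$ and $c\ge256$, the asymmetry term is tight up to a constant, even among the widest minimizers. Averaging removes this term whenever the averaged iterates have low training loss and entropy within $O(d)$ of the valley's log-volume, as suitably tuned Langevin iterates do. The main tool is a leave-one-out inequality for arbitrary nonnegative convex functions, which we derive from the recently proved Kannan–Lovász–Simonovits conjecture.

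## 1 Introduction

Can the training loss around a solution tell us whether that solution generalizes? The best known proposal is that flat minima are good and sharp minima are bad (Keskar et al., 2017). However, sharpness can be changed at will by a change of coordinates (Dinh et al., 2017), and flat minima can overfit even when the loss is convex (Schliserman et al., 2025).

He, Huang and Yuan (2019) drew attention to a different feature. They found that SGD solutions often have a steep wall on one side and a gentle slope on the other, and that weight averaging (Izmailov et al., 2018) moves the solution along the gentle slope. They proved that such a move helps if the test loss is close to a randomly shifted copy of the training loss. That shift is assumed, not derived from sampling, and their analysis of averaging treats one direction at a time. Two questions remain. (1) Does asymmetry control generalization when we only know that the examples are i.i.d.? (2) How much of its cost does averaging remove in high dimension?

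We answer both questions for convex losses. The *valley* is the set of weights whose training loss is nearly minimal. A point $w$ cuts each chord of the valley through it into two pieces, and its *asymmetry ratio* $c(w)$ is the largest ratio of their lengths. For losses with values in $[0,1]$ and a valley of suitable depth, our main theorem gives, at any fixed confidence level,

$$
L(w)-L^*\;\lesssim\;\sqrt{\frac{L^*d}{n}}+\frac dn+\frac{d\log c(w)}{n}\qquad\text{for all } w \text{ in the valley at once.}
$$

Here $L$ is the test loss and $L^*$ is its minimum. In the worst case, every learning rule pays the first two terms. The third is the price of sitting off center, and we prove a matching lower bound for it. The theorem also covers unbounded losses and hard constraints, with the test loss capped at one.

The notable feature is that no measure of width appears. The usual PAC-Bayes argument for flat minima pays for the log-volume of a low-loss neighborhood of $w$, relative to the whole parameter space. This is the sum of two costs: the valley is small in the parameter space, and the neighborhood is small in the valley. We show that the first cost, which can be arbitrarily large, need not be paid. The valley can serve as its own prior, although it is computed from the same data. The second cost is the asymmetry.

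For the second question, we bound the asymmetry of an average through the entropy of the points being averaged. A well-spread average attains the baseline with no logarithmic factor. Moving any solution in the valley a fraction $\alpha$ of the way toward such an average reduces its penalty to $O(d\log(e/\alpha)/n)$. It follows that a solution which overfits must have the edge of the valley just behind it, and a much longer stretch of valley in the direction of the average. This is the picture that He et al. saw in their interpolation experiments.

Our bounds require convex per-example losses and are informative when $n$ is large compared with $d$. They apply to a linear head on fixed features, but not to end-to-end training of a deep network.

## 2 Related Work

**Flatness, asymmetry and averaging.** Li et al. (2024) study which directions of a trained network are asymmetric. Petzka et al. (2021) bound the generalization gap by a relative notion of flatness, under regularity assumptions on the features and labels. Wei et al. (2026) show that averaging Langevin iterates improves sample complexity in single-index models. Our bound makes no assumption on the data distribution and holds for all points of the valley simultaneously.

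**Generalization for convex losses.** Feldman (2016) showed that empirical minimizers can overfit. For bounded losses with no Lipschitz condition, he showed that no sample size prevents this, even in dimension two. Our lower bound adapts his construction. Carmon et al. (2023) showed that $\tilde O(d/\epsilon+1/\epsilon^2)$ examples suffice for all empirical minimizers of Lipschitz losses on the Euclidean ball. That result is stronger than ours in its own setting, but it needs the Lipschitz constant.

For random convex constraints, the scenario approach certifies the optimum of a convex program with a fixed objective (Campi and Garatti, 2008). Stable compression similarly certifies the output of particular algorithms (Bousquet et al., 2020). Guarantees for whole feasible sets have needed more structure, such as a Lipschitz constant and a margin (Luedtke and Ahmed, 2008). We know of no earlier bound of the present kind, which certifies arbitrarily chosen solutions under convexity alone.

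**PAC-Bayes bounds.** The closest earlier idea is due to Herbrich and Graepel (2002). They bound the error of a linear classifier through the prior mass of a symmetric set of consistent classifiers around it. We use their symmetrization, but measure the mass relative to the valley. A fixed prior cannot achieve this (Livni and Moran, 2020). Localized and data-dependent priors have been studied before, for instance for bounded losses (Catoni, 2007) and through differential privacy (Dziugaite and Roy, 2018). Our proof also uses random thinning in the style of Clarkson and Shor (1989), and chaining of PAC-Bayes bounds as in Audibert and Bousquet (2007).

**Convex geometry.** Our two measures of asymmetry are the classical ones of Minkowski and of Kövner–Besicovitch. The overlap of a convex body with its reflection was bounded on average by Stein (1956) and at the centroid by Milman and Pajor (2000). Huang et al. (2022) studied it through entropy, and Section 5 builds on these arguments. The Kannan–Lovász–Simonovits (KLS) conjecture is proved in recent preprints (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026).

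## 3 Measuring Asymmetry

**Preliminaries.** Let $K\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. A *convex loss* is a measurable function $f:K\times\mathcal Z\to[0,\infty]$ that is convex and lower semicontinuous in its first argument. Given i.i.d. examples $z_1,\dots,z_n$, put

$$
\hat L(w)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad \hat L^*=\min_K\hat L,\qquad L(w)=\mathbb E_z\min\{f(w;z),1\}.
$$

Some cap on the test loss is unavoidable, because the sample does not reveal a huge loss of probability much less than $1/n$. Other caps are obtained by rescaling $f$.

We write $|A|$ for volume, and $\mu\le B\nu$ when the measure $\mu$ has density at most $B$ with respect to $\nu$. For a function $\phi(w;z)$, its population and sample means over $z$ are $P\phi(w)$ and $\hat P\phi(w)$. The letters $C,C',C_0$ denote universal constants.

### 3.1 Definitions

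**Definition 1 (Valley).** The valley of depth $\varepsilon>0$ is $V=\{w\in K:\hat L(w)\le\hat L^*+\varepsilon\}$. We write $U$ for the uniform distribution on $V$.

**Definition 2 (Asymmetry).** For $w\in V$, let $M(w)=V\cap(2w-V)$ be the largest subset of $V$ that is symmetric about $w$. The *asymmetry ratio* and the *asymmetry index* of $w$ are

$$
c(w)=\inf\Big\{c\ge1:\;w-\tfrac1c(V-w)\subset V\Big\},\qquad a(w)=\log\frac{|V|}{|M(w)|}.
$$

If $f$ takes infinite values, it may happen that $\hat L^*=\infty$ or $|V|=0$. We then set $a=c=\infty$, and our results assert nothing about that sample.

At a minimizer, $c(w)$ is an integrated form of the slope ratio of He et al. Suppose that, up to height $\varepsilon$, the loss rises with slope $p$ on one side and slope $cp$ on the other. Then the two pieces of the chord have lengths $\varepsilon/p$ and $\varepsilon/(cp)$.

### 3.2 Basic properties

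Both quantities depend only on the training loss, and both are unchanged by invertible affine changes of coordinates. They equal $1$ and $0$ at the center of a symmetric valley, however sharp it is. Since $M(w)\supset w+(V-w)/c(w)$,

$$
a(w)\le d\log c(w).\tag{1}
$$

For $w,u\in V$ and $\alpha\in(0,1]$, the set $(1-\alpha)w+\alpha M(u)$ lies in $V$ and is symmetric about $(1-\alpha)w+\alpha u$. Hence

$$
a\big((1-\alpha)w+\alpha u\big)\le a(u)+d\log(1/\alpha).\tag{2}
$$

Finally, $a$ is convex. Indeed $|M(w)|=\int\mathbf 1_V(w+v)\mathbf 1_V(w-v)\,dv$, and marginals of log-concave functions are log-concave by Prékopa's theorem.

## 4 Asymmetry and Generalization

### 4.1 Theoretical analysis

The following is our main result. It is proved in Appendix D.

**Theorem 1 (Asymmetry controls generalization).** Fix a convex loss, a data distribution, $\beta\in(0,1]$ and $t>0$. Let $V$ be the valley of depth $\varepsilon=d/(\beta n)$. With probability at least $1-e^{-t}$, every $w\in V$ satisfies

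$$
L(w)\;\le\;\mathcal B+\frac{64\,a(w)}{n}\;\le\;\mathcal B+\frac{64\,d\log c(w)}{n},
\qquad\text{where}\quad
\mathcal B=(1+C\beta)\hat L^*+C\,\frac{d+t}{\beta n}.
$$

**Corollary 2 (Bounded losses).** Suppose also that $f\le1$. Let $L^*=\min_KL$, and take $\beta=\min\{1,\sqrt{(d+t)/(nL^*)}\}$. With probability at least $1-2e^{-t}$, every $w\in V$ satisfies

$$
L(w)-L^*\le C'\left(\sqrt{\frac{L^*(d+t)}{n}}+\frac{d+t}{n}\right)+\frac{64\,a(w)}n .
$$

**Remark on Theorem 1.** The bound is uniform, so $w$ may be chosen after seeing the data, by any optimizer or by an adversary. The baseline $\mathcal B$ is the same throughout the valley. The position of $w$ enters only through an additive term, which decays like $1/n$ even when the baseline decays like $1/\sqrt n$.

The order of the baseline cannot be improved. The loss $f(w;(j,y))=|w_j-y|$ on $[0,1]^d$ describes binary classification on $d$ points. There the terms $\sqrt{L^*d/n}$ and $d/n$ are classical minimax lower bounds (Devroye and Lugosi, 1995). Section 6 shows that the asymmetry term is also needed.

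Two examples show the scope of the theorem.

- *Multiclass and structured prediction.* Let the scores be linear in $w$, and let $f$ be the cross-entropy in bits or the multiclass hinge loss. Then $L(w)$ bounds the misclassification probability. The number of labels and the norms of the features play no role.
- *Random convex constraints.* Let $f(\cdot;z)$ be $0$ on a closed convex set $A_z$ and $\infty$ outside it. Then $V=K\cap\bigcap_iA_{z_i}$. With probability at least $1-e^{-t}$, every feasible $w$ violates a fresh constraint with probability at most $(C(d+t)+64a(w))/n$. The associated set system may have infinite VC dimension.

### 4.2 Why the width of the valley costs nothing

The proof rests on a deterministic inequality. It says that, on average, deleting one example changes the volume of a convex valley very little.

**Theorem 3 (Leave-one-out inequality).** Let $f_1,\dots,f_n:K\to[0,\infty]$ be convex and lower semicontinuous. For $J\subset[n]$, put $Z_J=\int_K\exp(-\sum_{i\in J}f_i)$. If $Z_{[n]}>0$, then

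$$
\sum_{i=1}^n\Big(1-\frac{Z_{[n]}}{Z_{[n]\setminus\{i\}}}\Big)\le C_0\Big(d+\min_K\sum_{i=1}^nf_i\Big).
$$

Integration by parts assigns each example a share of the $d$ degrees of freedom. Isoperimetry then shows that an example with a small share and a small loss cannot cut off much volume. This is our only use of the KLS theorem. With the earlier bound of Klartag (2023) in its place, all our results hold with $C$, $C'$ and $C_0$ multiplied by $O(\sqrt{\log 2d})$.

Iterating Theorem 3 shows that the Gibbs distribution of the training loss behaves almost as if it had been chosen before seeing the data.

**Theorem 4 (The valley is its own prior).** Fix a convex loss, a measurable $\phi:K\times\mathcal Z\to[-1,1]$, $\lambda\in(0,1/8]$ and $t>0$. Let $\pi\propto e^{-n\hat L}$ on $K$, and let $\kappa=C_0(d+n\hat L^*)$. With probability at least $1-e^{-t}$, the following holds whenever $\int_Ke^{-n\hat L}>0$. For every $\Lambda\ge0$ and every probability measure $Q\le e^{\Lambda}\pi$,

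$$
\mathbb E_Q\big[P\phi-\hat P\phi\big]\le 2\lambda\,\mathbb E_Q\hat P\phi^2+\frac{2(\Lambda+t+1)}{\lambda n}+\frac{16\kappa}{n}.
$$

These two theorems are proved in Appendices B and C. To obtain Theorem 1, we replace $w$ by a uniform point of $M(w)$ and connect it to a uniform point of $V$ by a short chain. Only the link at the $M(w)$ end pays for $a(w)$, which is why the penalty is additive.

## 5 Averaging Removes Asymmetry

By Theorem 1, any point with $a(w)=O(d)$ attains the baseline, up to the value of $C$. We now show that averaging produces such points. The sample is fixed in Sections 5.1 and 5.2, and the proofs are in Appendix E.

### 5.1 Finitely many points

The first statement is a direct consequence of Stein's identity. Its last sentence is the Milman–Pajor inequality.

**Proposition 5.** Let $X_1,\dots,X_m$, with $m\ge2$, be independent, each with law at most $e^\Lambda U$. Then their average $\bar X$ satisfies $\mathbb E\,e^{a(\bar X)}\le2^de^{2\Lambda}$. The centroid $b$ of $V$ satisfies $a(b)\le d\log2$.

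Two points are needed. If $V$ is the unit ball, then $a(w)\ge-\frac d2\log(1-\|w\|^2)$, which is of order $d\log d$ at a typical uniform point.

### 5.2 Long-run averages

The next theorem allows the iterates to leave the valley. It applies to any algorithm, with $\rho$ the long-run distribution of its iterates.

**Theorem 6 (Averages are nearly symmetric).** Let $V$ be the valley of depth $\varepsilon$. Let $\rho$ be a probability density on $K$ with mean $\bar w$ and finite differential entropy $H(\rho)$. If $\mathbb E_\rho\hat L\le\hat L^*+\varepsilon/4$, then $\bar w\in V$ and

$$
a(\bar w)\le4d+2\big(\log|V|-H(\rho)\big).
$$

In particular, for $\theta\ge4$, the mean of $\rho\propto\exp(-\theta d\hat L/\varepsilon)$ on $K$ satisfies $a(\bar w)\le(6+2\log\theta)d$.

For smooth $\hat L$, the latter density is the invariant law of Langevin dynamics reflected at the boundary of $K$. Its mean is the long-run weight average. With $\theta=4$, this average has $a(\bar w)\le9d$. We do not claim that plain minibatch SGD always has enough entropy, since its noise may vanish in some directions.

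### 5.3 A small bias is enough

**Corollary 7.** On the event of Theorem 1, let $\bar w\in V$ satisfy $a(\bar w)\le9d$. Then the following hold for every $w\in V$.

1. For all $\alpha\in(0,1]$,
$$L\big((1-\alpha)w+\alpha\bar w\big)\le\mathcal B+\frac{64d}{n}\Big(9+\log\frac1\alpha\Big).$$
2. Suppose that $L(w)\ge\mathcal B+\frac{64d}n(9+s)$ for some $s>0$. Then the ray from $w$ pointing away from $\bar w$ leaves $V$ within distance $\|\bar w-w\|/(e^s-1)$.

The first part is a counterpart of the biased-solution theorem of He et al., with no shift assumption. The second says that overfitting forces an asymmetric direction, with the average on its flat side. The ratio between the two sides grows exponentially with the amount of overfitting.

## 6 The Width Illusion

The next theorem shows that the asymmetry term has the right order and that width cannot replace it. The proof is in Appendix F.

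**Theorem 8 (Lower bound).** Let $d\ge3$, $n\ge1$, $c\ge256$ and $R>0$. There are a convex body $K\subset\mathbb R^d$, a convex loss with values in $[0,1]$, and a data distribution with $L(0)=0$, with the following property. With probability at least $1-1/e$, some $w\in K$ satisfies:

1. $\hat L$ vanishes on the Euclidean balls of radius $R$ around $w$ and around $0$, and $K$ contains no larger ball;
2. $c(w)\le c$ for the valley of every depth;
3. $L(w)\ge\frac1{48}\min\{1,\;d\log(c)/n\}$.

The points $w$ and $0$ are both minimizers of maximal width, and their training landscapes agree within radius $R$. No Hessian statistic, and no perturbation of size at most $R$, can distinguish them. Yet $0$ has zero test loss, while for $c\ge e^{n/d}$ the test loss of $w$ is at least $1/48$. On the same problem, Theorem 1 with $\beta=1$ gives the centroid test loss $O(d/n)$.

Tightness is meant in the worst case. A very asymmetric point may still generalize well on a particular problem.

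## 7 Conclusion

For convex losses, the worst-case cost of a solution's position in its valley is of order $d\log(c)/n$, whatever the width of the valley. Averaging well-spread iterates reduces this cost to the level that every learning rule must pay. Two questions remain open. One is whether $d$ can be replaced by an effective dimension, so that the bound reaches overparameterized models. The other is when minibatch noise alone supplies the entropy that Theorem 6 needs.

## A Tools

Besides Prékopa's theorem, we use two results from the literature.

**Fact A (KLS).** There is a universal constant $\psi$ with the following property. If $\nu$ is a log-concave probability density on $\mathbb R^d$ with covariance $\Sigma$, and $g$ is Lipschitz, then

$$
\mathbb E_\nu|g-\mathbb E_\nu g|\le\psi\,\mathbb E_\nu\sqrt{\nabla g^\top\Sigma\,\nabla g}.
$$

Theorem 1.1 of Bizeul et al. (2026) gives a universal Poincaré constant for isotropic log-concave measures. For log-concave measures this is equivalent, up to universal constants, to the $L^1$ form above (Ledoux, 2004; Milman, 2009). General $\Sigma$ follows by a linear change of variables.

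**Fact B** (Lovász and Vempala, 2007, Lemma 5.5). A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.

We also need some standard volume estimates; compare Kalai and Vempala (2006).

**Lemma 9.** Let $G:\mathbb R^d\to[0,\infty]$ be convex and infinite outside a bounded set, with $G(x_0)=0$ for some $x_0$.

1. For $\theta\ge1$, $\int e^{-\theta G}\ge\theta^{-d}\int e^{-G}$.
2. If $\int e^{-G}>0$, then $G$ has mean at most $d$ under the density proportional to $e^{-G}$.
3. For $s>0$, $\;e^{-d}\,|\{G\le s\}|\le\int e^{-dG/s}\le2\,|\{G\le s\}|$.

*Proof.* Convexity gives $G(x_0+(y-x_0)/\theta)\le G(y)/\theta$, and a change of variables yields part 1. Part 1 is an equality at $\theta=1$, and comparing right derivatives there yields part 2.

The lower bound in part 3 is immediate. The same convexity inequality gives $|\{G\le\theta s\}|\le\theta^d|\{G\le s\}|$ for $\theta\ge1$. Therefore, using $d!\le d^d$,

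$$
\int e^{-dG/s}=\int_0^\infty e^{-y}\,|\{G\le sy/d\}|\,dy\le|\{G\le s\}|\int_0^\infty e^{-y}\big(1+(y/d)^d\big)dy\le2|\{G\le s\}|.\qquad\square
$$

## B Missing Proof for Theorem 3

We first bound the effect of a single example.

**Lemma 10.** Let $\nu$ be a log-concave probability density on $K$, and let $f:\mathbb R^d\to[0,\infty)$ be convex and Lipschitz. Put $\zeta=\mathbb E_\nu e^{-f}$ and $\pi=e^{-f}\nu/\zeta$. Let $b$ be the mean of $\pi$, and let $h=\mathbb E_{w\sim\pi}\langle\nabla f(w),w-b\rangle$. Then

$$
1-\zeta\le(2+16\psi)\big(h+f(b)\big).
$$

*Proof.* The function $f$ is differentiable almost everywhere. At each point $w$ of differentiability, convexity gives

$$
D(w):=f(b)-f(w)+\langle\nabla f(w),w-b\rangle\ge0 .
$$

Taking expectations,

$$
\mathbb E_\pi f+\mathbb E_\pi D=h+f(b).\tag{3}
$$

*Case 1: $\zeta\ge1/2$.* Let $\sigma(v)$ be the standard deviation of $\langle v,x\rangle$ for $x\sim\nu$. Since $\pi\le2\nu$, Fact B shows that for $v\neq0$, the variable $\langle v,x-b\rangle$ has density at most $2/\sigma(v)$ under $\pi$. A real random variable with density at most $B$ has first absolute moment at least $1/(4B)$. Our variable has mean zero, so

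$$
\mathbb E_{x\sim\pi}\langle v,x-b\rangle_+=\tfrac12\mathbb E_{x\sim\pi}|\langle v,x-b\rangle|\ge\sigma(v)/16.\tag{4}
$$

The tangent inequality $f(x)\ge f(w)+\langle\nabla f(w),x-w\rangle$ can be rewritten as

$$
\langle\nabla f(w),x-b\rangle\le f(x)+D(w)-f(b).
$$

Because $f$ and $D$ are nonnegative, it follows that $\langle\nabla f(w),x-b\rangle_+\le f(x)+D(w)$. Average over independent $x,w\sim\pi$, and use (3) and (4):

$$
\mathbb E_\pi\,\sigma(\nabla f)\le16\big(h+f(b)\big).
$$

Now apply Fact A to $g=e^{-f}$:

$$
\mathbb E_\nu|g-\zeta|\le\psi\,\mathbb E_\nu[g\,\sigma(\nabla f)]=\psi\zeta\,\mathbb E_\pi\sigma(\nabla f)\le16\psi\zeta\big(h+f(b)\big).
$$

Since $0\le g\le1$,

$$
\mathbb E_\pi g-\zeta=\frac{\mathbb E_\nu[(g-\zeta)g]}{\zeta}\le\frac{\mathbb E_\nu(g-\zeta)_+}{\zeta}=\frac{\mathbb E_\nu|g-\zeta|}{2\zeta}\le8\psi\big(h+f(b)\big).
$$

Also $1-\mathbb E_\pi g\le\mathbb E_\pi f\le h+f(b)$ by (3). Adding the last two bounds gives

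$$
1-\zeta\le(1+8\psi)\big(h+f(b)\big).\tag{5}
$$

*Case 2: $\zeta<1/2$.* For $\theta\in[0,1]$, the density $\nu_\theta\propto e^{-(1-\theta)f}\nu$ is log-concave. Reweighting it by $e^{-\theta f}$ gives the same $\pi$. The normalizer

$$
\mathbb E_{\nu_\theta}e^{-\theta f}=\zeta\big/\mathbb E_\nu e^{-(1-\theta)f}
$$

moves continuously from $1$ to $\zeta$, so it equals $1/2$ for some $\theta$. Applying (5) to the pair $(\nu_\theta,\theta f)$ gives $\frac12\le(1+8\psi)\,\theta\,(h+f(b))$. Thus $1-\zeta\le1\le(2+16\psi)(h+f(b))$. $\square$

*Proof of Theorem 3.* We first reduce to Lipschitz functions. Each $f_i$ is finite somewhere, because $Z_{[n]}>0$. The functions

$$
f_i^{(m)}(w)=\inf_{v\in K}\{f_i(v)+m\|w-v\|\}
$$

are nonnegative, convex and Lipschitz on $\mathbb R^d$. By lower semicontinuity, they increase to $f_i$ on $K$ as $m\to\infty$. Their integrals $Z_J$ converge by dominated convergence, and the minimum of their sum on $K$ is at most $\min_K\sum_if_i$. It therefore suffices to treat Lipschitz $f_i$.

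Let $F=\sum_if_i$, let $\pi\propto e^{-F}$ on $K$, and let $b$ be the mean of $\pi$. For $u\in K$ and $s\in[0,1)$, the map $w\mapsto w+s(u-w)$ sends $K$ into itself. Hence

$$
\int_Ke^{-F}\ge(1-s)^d\int_Ke^{-F(w+s(u-w))}\,dw,
$$

with equality at $s=0$. Taking the right derivative at $s=0$, by dominated convergence, gives

$$
\mathbb E_\pi\langle\nabla F(w),w-u\rangle\le d.\tag{6}
$$

With $u=b$, this shows that the numbers $h_i=\mathbb E_\pi\langle\nabla f_i(w),w-b\rangle$ sum to at most $d$. With $u$ a minimizer of $F$ on $K$, it shows by convexity that $F(b)\le\mathbb E_\pi F\le\min_KF+d$.

For each $i$, apply Lemma 10 with $f=f_i$ and $\nu\propto e^{-(F-f_i)}$ on $K$. Then $\zeta=Z_{[n]}/Z_{[n]\setminus\{i\}}$. Summing over $i$ bounds the left side of the theorem by $(2+16\psi)(2d+\min_KF)$. We may take $C_0=4+32\psi$. $\square$

## C Missing Proof for Theorem 4

Put $f_i=f(\cdot;z_i)$, and define $Z_J$ as in Theorem 3. Let $\pi_J=\exp(-\sum_{i\in J}f_i)/Z_J$ on $K$, with $\pi_J=0$ if $Z_J=0$. Write $Z=Z_{[n]}$. Below, $\mathbb E_p$ averages over a random set $I\subset[n]$ that contains each index independently with probability $p$, and $J=[n]\setminus I$.

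**Step 1: deleting a random set of examples.** Fix a sample with $Z>0$. The losses are nonnegative, so $Z_J\ge Z$, and $Z/Z_J$ is nonincreasing as $I$ grows. Let $\chi(p)=\mathbb E_p[Z/Z_J]$. Differentiating with respect to each inclusion probability and summing gives, for $p<1$,

$$
\chi'(p)=-\frac1{1-p}\,\mathbb E_p\left[\frac Z{Z_J}\sum_{i\in J}\Big(1-\frac{Z_J}{Z_{J\setminus\{i\}}}\Big)\right]\ge-\frac{\kappa}{1-p}\,\chi(p).
$$

The inequality is Theorem 3 for the family $(f_i)_{i\in J}$, whose sum has minimum at most $n\hat L^*$. Since $\chi(0)=1$,

$$
\chi(p)\ge(1-p)^\kappa.\tag{7}
$$

**Step 2: an exponential moment.** Set $p=2\lambda$, and define

$$
r_i(w)=1+\tfrac12\big(P\phi(w)-\phi(w;z_i)\big)\in[0,2],\qquad W=\mathbb E_p\int_K\pi_J(w)\prod_{i\in I}r_i(w)\,dw .
$$

For fixed $I$ and $w$, the variables $r_i(w)$ with $i\in I$ are independent, have mean one, and are independent of $\pi_J$. So $W$ has expectation at most one over the sample. By Markov's inequality, $W\le e^t$ with probability at least $1-e^{-t}$. Fix such a sample with $Z>0$.

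Nonnegativity of the losses gives $\pi_J(w)\ge\pi(w)Z/Z_J$. For fixed $w$, reweight the law of $I$ by $\prod_{i\in I}r_i(w)$. The normalizing constant is

$$
\prod_{i=1}^n\big(1-p+pr_i(w)\big)=e^{Y(w)},\qquad Y(w):=\sum_{i=1}^n\log\Big(1+\lambda\big(P\phi(w)-\phi(w;z_i)\big)\Big).
$$

The reweighted law is again a product law, with inclusion probabilities $pr_i/(1-p+pr_i)\le2p$. By monotonicity and (7), the mean of $Z/Z_J$ under this law is at least

$$
\chi(2p)\ge(1-4\lambda)^\kappa\ge e^{-8\lambda\kappa}.
$$

Consequently $W\ge e^{-8\lambda\kappa}\,\mathbb E_\pi e^Y$, and so $\mathbb E_\pi e^Y\le e^{t+8\lambda\kappa}$.

**Step 3: change of measure.** If $Q\le e^\Lambda\pi$, then Jensen's inequality gives

$$
\mathbb E_QY_+\le\log\big(1+\mathbb E_Qe^Y\big)\le\Lambda+t+1+8\lambda\kappa.\tag{8}
$$

Let $\Delta=P\phi-\hat P\phi$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/4$, and $\hat P(P\phi-\phi)^2\le\Delta^2+\hat P\phi^2$. Hence

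$$
Y\ge\lambda n\big(\Delta-\lambda\Delta^2-\lambda\hat P\phi^2\big).
$$

If $0\le\Delta\le2$, then $\lambda\Delta^2\le\Delta/2$, and we obtain

$$
\Delta\le2\lambda\hat P\phi^2+\frac{2Y_+}{\lambda n}.
$$

This inequality is trivial if $\Delta<0$. Averaging it over $Q$ and using (8) proves the theorem. $\square$

## D Missing Proofs for Theorem 1 and Corollary 2

*Proof of Theorem 1.* Let $T(x;z)=\min\{f(x;z),2\}$ and $\Gamma(x)=PT(x)-\hat PT(x)$. Put $k=\lfloor\log_2(1/\beta)\rfloor$. For $0\le j\le k$, define

$$
\lambda_j=2^j\beta/8,\qquad t_j=t+j+2,\qquad\pi_j\propto\exp(-2^{-j}\beta n\hat L)\ \text{ on }K .
$$

Then $\lambda_j\le1/8$ for all $j$, and $\lambda_k>1/16$.

**Step 1: the good event.** The product $\pi_j\otimes\pi_j$ is the Gibbs distribution on $K\times K\subset\mathbb R^{2d}$ of the convex loss $2^{-j}\beta\,(f(x;z)+f(y;z))$. Its constant in Theorem 4 is

$$
\kappa_j=2C_0\big(d+2^{-j}\beta n\hat L^*\big).
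$$

For each $j$, apply Theorem 4 to this loss, with parameters $\lambda_j,t_j$ and $\phi=\frac12(T(x;z)-T(y;z))$. For $j=0$, apply it once more with $\phi=\frac12T(y;z)$. The total failure probability is at most $e^{-t_0}+\sum_je^{-t_j}\le e^{-t}$.

Fix a sample for which all these conclusions hold. Fix any $w\in V$ with $a(w)<\infty$, since otherwise there is nothing to prove.

**Step 2: comparison with the uniform distribution.** Let $G=\hat L-\hat L^*$ on $K$ and $G=\infty$ elsewhere. Recall that $\beta n=d/\varepsilon$. Parts 1 and 3 of Lemma 9 give

$$
\int e^{-2^{-j}dG/\varepsilon}\le2^{jd}\cdot2|V|.
$$

On $V$ the integrand is at least $e^{-d}$. Therefore

$$
U\le2e^d2^{jd}\,\pi_j\le e^{(j+2)d}\,\pi_j.\tag{9}
$$

**Step 3: a chain inside the valley.** Let $x_{k+1}$ be uniform on $M(w)$, and let $u_0,\dots,u_k\sim U$, all independent. Define

$$
x_j=(1-4^{-j})\,x_{j+1}+4^{-j}u_j,\qquad j=k,k-1,\dots,0 .
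$$

All these points lie in $V$, and $x_0\sim U$.

Given $x_{j+1}$, the point $x_j$ is uniform on a copy of $V$ scaled by $4^{-j}$ and contained in $V$. Its conditional law, and hence its law, is at most $4^{jd}U$. The law of $x_{k+1}$ is at most $e^{a(w)}U$. Since $(2j+1)\log4+2(j+2)\le6(j+1)$, it follows from (9) that the law of $(x_{j+1},x_j)$ is at most $e^{\Lambda_j}\pi_j\otimes\pi_j$, where

$$
\Lambda_j=6(j+1)d+a(w)\,\mathbf 1\{j=k\}.
$$

Consecutive points have similar losses on the training examples. By convexity and nonnegativity, $f(x_j;z_i)-f(x_{j+1};z_i)\le4^{-j}f(u_j;z_i)$. All these values are finite, because the points lie in $V$. Using $|y|=2y_+-y$,

$$
\hat P\big|f(x_j)-f(x_{j+1})\big|\le2\cdot4^{-j}\hat L(u_j)+\hat L(x_{j+1})-\hat L(x_j)\le2\cdot4^{-j}\hat L^*+3\varepsilon.\tag{10}
$$

**Step 4: summing the links.** For $\phi=\frac12(T(x;z)-T(y;z))$ and $x,y\in V$, we have $2\phi^2\le2|\phi|\le|f(x;z)-f(y;z)|$ on every training example. So Theorem 4 and (10) give

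$$
\tfrac12\,\mathbb E\big[\Gamma(x_{j+1})-\Gamma(x_j)\big]\le E_j+\frac{32\,a(w)}n\,\mathbf 1\{j=k\},
$$

where

$$
E_j=\lambda_j\big(2\cdot4^{-j}\hat L^*+3\varepsilon\big)+\frac{2\big(6(j+1)d+t_j+1\big)}{\lambda_jn}+\frac{16\kappa_j}n .
$$

For $\phi=\frac12T(y;z)$, take $Q=U\otimes U\le e^{4d}\pi_0\otimes\pi_0$. On $V\times V$ we have $2\hat P\phi^2\le\hat L^*+\varepsilon$. This gives $\frac12\mathbb E\,\Gamma(x_0)\le E_0$.

We sum the three parts of $E_j$ separately:

$$
\sum_{j=0}^k\lambda_j\big(2\cdot4^{-j}\hat L^*+3\varepsilon\big)\le\tfrac12\beta\hat L^*+\tfrac34\varepsilon,
$$

$$
\sum_{j=0}^k\frac{16\big(6(j+1)d+t+j+3\big)}{2^j\beta n}\le\frac{16\,(24d+2t+8)}{\beta n},
$$

$$
\sum_{j=0}^k\frac{16\kappa_j}n\le32C_0\Big(\frac{(k+1)d}n+2\beta\hat L^*\Big).
$$

Since $k+1\le2^k\le1/\beta$ and $\varepsilon=d/(\beta n)$, telescoping gives a universal constant $C_1$ with

$$
\mathbb E\,\Gamma(x_{k+1})\le C_1\Big(\beta\hat L^*+\frac{d+t}{\beta n}\Big)+\frac{64\,a(w)}n.\tag{11}
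$$

**Step 5: returning to $w$.** For $x\in M(w)$ and any $z$, nonnegativity and convexity give

$$
T(x;z)+T(2w-x;z)\ge\min\{f(x;z)+f(2w-x;z),\,2\}\ge2\min\{f(w;z),1\}.
$$

The law of $x_{k+1}$ is symmetric about $w$, so $L(w)\le\mathbb E\,PT(x_{k+1})$. Also $\hat PT(x_{k+1})\le\hat L(x_{k+1})\le\hat L^*+\varepsilon$. Hence

$$
L(w)\le\hat L^*+\varepsilon+\mathbb E\,\Gamma(x_{k+1}).
$$

Together with (11) and (1), this proves the theorem with $C=C_1+1$. $\square$

*Proof of Corollary 2.* The function $L$ is lower semicontinuous by Fatou's lemma, so it has a minimizer $w^*\in K$. As $0\le f\le1$ and $\beta\le1$,

$$
\mathbb Ee^{\beta f(w^*;z)}\le1+(e^\beta-1)L^*\le e^{(\beta+\beta^2)L^*}.
$$

By Markov's inequality, with probability at least $1-e^{-t}$,

$$
\hat L^*\le\hat L(w^*)\le(1+\beta)L^*+\frac{t}{\beta n}.
$$

On this event $\mathcal B\le L^*+O\big(\beta L^*+(d+t)/(\beta n)\big)$. Substituting the chosen $\beta$ completes the proof. $\square$

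## E Missing Proofs for Section 5

*Proof of Proposition 5.* The midpoint $Y$ of two independent uniform points of $V$ has density

$$
\frac{2^d|M(y)|}{|V|^2}=\frac{2^de^{-a(y)}}{|V|}
$$

on the interior of $V$. Thus $\mathbb Ee^{a(Y)}=2^d$. The function $e^a$ is convex and $\mathbb EY=b$, so $e^{a(b)}\le2^d$.

For $i\ne j$, the law of $(X_i,X_j)$ is at most $e^{2\Lambda}U\otimes U$. Hence $\mathbb Ee^{a((X_i+X_j)/2)}\le2^de^{2\Lambda}$. The point $\bar X$ is the average of these midpoints over all pairs, and convexity of $e^a$ finishes the proof. $\square$

*Proof of Theorem 6.* Let $G=\hat L-\hat L^*$ on $K$ and $G=\infty$ elsewhere, and put $\gamma=2d/\varepsilon$. By Jensen's inequality, $G(\bar w)\le\varepsilon/4$, so $\bar w\in V$. Define

$$
S(y,v)=G(y+v)+G(y-v),\qquad B(y)=\int e^{-\gamma S(y,v)}\,dv,\qquad Z=\int e^{-\gamma G}.
$$

The function $B$ is bounded, log-concave by Prékopa's theorem, and positive on the interior of $\{G<\infty\}$. Lemma 9 gives $Z\le2|V|$.

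Let $X,X'\sim\rho$ be independent, and put $Y=(X+X')/2$ and $D=(X-X')/2$. The pair $(Y,D)$ has entropy $2H(\rho)-d\log2$. Moreover $\mathbb EG(Y)\le\varepsilon/4$ and $\mathbb ES(Y,D)\le\varepsilon/2$.

Entropy is at most cross-entropy against any probability density. We use the density

$$
q(y,v)=\frac{e^{-\gamma G(y)}}Z\cdot\frac{e^{-\gamma S(y,v)}}{B(y)},
$$

defined for $y$ in the interior of $\{G<\infty\}$, where $Y$ lies almost surely. With Jensen's inequality for $\log B$, this gives

$$
2H(\rho)-d\log2\le\log Z+\tfrac34\gamma\varepsilon+\mathbb E\log B(Y)\le\log(2|V|)+\tfrac32d+\log B(\bar w).\tag{12}
$$

The function $v\mapsto S(\bar w,v)$ is convex and even, so its minimum is $S(\bar w,0)\in[0,\varepsilon/2]$. Apply part 3 of Lemma 9 to $S(\bar w,\cdot)-S(\bar w,0)$ with $s=\varepsilon/2$:

$$
B(\bar w)\le2\,|\{v:S(\bar w,v)\le\varepsilon\}|\le2|M(\bar w)|=2|V|e^{-a(\bar w)}.
$$

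Substituting into (12),

$$
a(\bar w)\le2\big(\log|V|-H(\rho)\big)+\big(\tfrac32+\log2\big)d+2\log2 .
$$

The last two terms sum to at most $4d$, which proves the first claim.

Now let $\rho\propto e^{-\theta dG/\varepsilon}$ with $\theta\ge4$. Part 2 of Lemma 9 gives $\mathbb E_\rho G\le\varepsilon/\theta\le\varepsilon/4$. Since $G\ge0$, parts 1 and 3 give

$$
H(\rho)\ge\log\int e^{-\theta dG/\varepsilon}\ge\log|V|-d-d\log\theta .
$$

The second claim follows from the first. $\square$

*Proof of Corollary 7.* Part 1 is Theorem 1 combined with (2).

For part 2, note that $w\neq\bar w$, by part 1 with $\alpha=1$. Let $x$ be the last point of the compact set $V$ on the ray, and write $w=(1-\alpha)x+\alpha\bar w$ with $\alpha\in[0,1)$. If $\alpha=0$, then $x=w$ and we are done. Otherwise part 1, applied to $x$, forces $\log(1/\alpha)\ge s$. Hence

$$
\|w-x\|=\frac\alpha{1-\alpha}\|\bar w-w\|\le\frac{\|\bar w-w\|}{e^s-1}.\qquad\square
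$$

## F Missing Proof for Theorem 8

**The problem.** Put $\tau=8/c$. A maximal $\sqrt{2\tau}$-separated subset of the unit ball of $\mathbb R^{d-2}$ is also a $\sqrt{2\tau}$-cover. By comparing volumes, its size $N$ satisfies

$$
N\ge(\sqrt c/4)^{d-2}\ge c^{(d-2)/4}\ge c^{d/12}.
$$

Lift these points to the upper unit hemisphere of $\mathbb R^{d-1}$, which does not decrease distances. We obtain unit vectors $v_1,\dots,v_N$ with $\langle v_i,v_j\rangle\le1-\tau$ for $i\ne j$.

On the unit ball $\mathbb B$ of $\mathbb R^{d-1}$, define the convex functions

$$
g_j(x)=\frac2\tau\Big(\langle v_j,x\rangle-1+\frac\tau2\Big)_+\in[0,1].
$$

Let $s=4R/\tau$ and $K=s\mathbb B\times[-R,R]$. An example is a random set $z\subset[N]$ that contains each index independently with probability $p=1-N^{-1/n}$. Its loss is

$$
f\big((sx,y);z\big)=\max_{j\in z}g_j(x),
$$

where an empty maximum is zero. Every $g_j$ vanishes on $\frac\tau4\mathbb B$. So $L(0)=0$, and $\hat L$ vanishes on the ball of radius $R$ around $0$. The last coordinate prevents $K$ from containing a larger ball.

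**The bad minimizer.** Each index is absent from all $n$ examples with probability $1/N$, independently of the others. So with probability at least $1-1/e$, some index $j$ is absent. Put

$$
x_0=(1-\tau/4)v_j,\qquad w=(sx_0,0).
$$

The ball $x_0+\frac\tau4\mathbb B$ lies in $\mathbb B$. On it, $\langle v_i,x\rangle\le1-3\tau/4$ for all $i\ne j$, so every $g_i$ with $i\ne j$ vanishes there. Thus $\hat L=0$ on the set

$$
A=s\big(x_0+\tfrac\tau4\mathbb B\big)\times[-R,R],
$$

which contains the ball of radius $R$ around $w$. This proves part 1.

The valley of any depth satisfies $A\subset V\subset K$. The ball $\mathbb B$ has diameter $2$, and $2/c=\tau/4$. Hence $w-\frac1c(K-w)\subset A$, which proves part 2.

Finally, $g_j(x_0)=1/2$ and $g_i(x_0)=0$ for $i\ne j$. Therefore

$$
L(w)=\frac p2=\frac{1-e^{-(\log N)/n}}2\ge\frac14\min\Big\{1,\frac{\log N}n\Big\}\ge\frac1{48}\min\Big\{1,\frac{d\log c}n\Big\},
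$$

which proves part 3. $\square$
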